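# Inverse Ackermann Bounds on the Integrality Gap of the Parsimonious Loss of Heterozygosity Problem with Location-Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The *Parsimonious Loss of Heterozygosity Problem* (PLOHP) asks for a cheapest explanation, by deletions and genotyping errors, of the Mendelian inconsistencies observed in a set of trios. The linear relaxation of its clique partition formulation is almost always integral in experiments. In this article we determine its worst case almost exactly, in the setting where every candidate deletion and every genotyping error has an arbitrary non-negative cost of its own. We prove that the largest integrality gap over instances with $\nu$ suspected sites is $\Omega(\alpha(\nu))$ and $O(\alpha(\nu)\log\alpha(\nu))$, where $\alpha$ is the inverse Ackermann function. In particular, the gap is unbounded. The upper bound is achieved in expectation by a randomized algorithm with polynomial expected running time, and it improves on the factor $O(\log\log\nu)$ that follows from general results on rectangles. If the deletion costs are within a constant factor of one another, the guarantee becomes $O(\log\alpha(\nu))$. The same bounds hold for the weighted hitting set problem on axis-parallel rectangles that touch a diagonal line from one side.

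**Index Terms**—clique partitioning, max point-tolerance graphs, integrality gap, inverse Ackermann function, geometric hitting set, randomized rounding, loss of heterozygosity.

## 1 Introduction

A genotyping array reports a deleted stretch of a chromosome as if it were homozygous. When a child and both parents are genotyped, a deletion may still reveal itself as a violation of Mendelian inheritance at some *Single Nucleotide Polymorphism* (SNP). A genotyping error leaves the same trace, so the two causes must be told apart by pooling many families. Halldórsson *et al.* [1] proposed to do so by parsimony: deletions and errors have costs, and one looks for a cheapest explanation of all violations.

Catanzaro, Labbé and Halldórsson [2] studied this task as the *Parsimonious Loss of Heterozygosity Problem* (PLOHP). They let the costs vary, because some regions of the genome are more prone to deletions than others and some markers are less reliable. They then formulated the problem as a clique partition problem and solved large instances by integer programming; Porretta *et al.* [3] later developed a branch-and-price algorithm. The experiments of [2] succeed because the linear relaxation is nearly always exact, and the worst example given there has an integrality gap of $6/5$. This raises the question of how far from the optimum the relaxation can be.

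The answer is known up to a constant when all deletions are allowed, all cost the same, and errors are excluded. The problem is then to cover a *max point-tolerance graph* by cliques, and the gap is at most 2 [4], [5]. These proofs choose the endpoints of the deletions freely, which is no longer possible once the cost depends on the location.

With location-dependent costs, the PLOHP is a weighted hitting set problem for rectangles that have a corner on a diagonal line. For arbitrary rectangles, unit costs and a prescribed set of points, the worst gap is of doubly logarithmic order [6], [7]. The splitting technique of [6], combined with quasi-uniform sampling [8], [9], gives the upper bound $O(\log\log\nu)$ for arbitrary costs, where $\nu$ is the number of rectangles. This is the best previous bound that we know of for the PLOHP with such costs, and we know of no previous super-constant lower bound. A recent constant-factor result for rectangles [10] concerns unit costs and freely chosen points.

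Constant gaps are also known for priority covering problems on lines and trees [11], [9], where the number of distinct small constraints is linear. That property fails for the PLOHP. If $n$ pairwise crossing deletions all contain $n$ disjoint short ones, then each of the $n^2$ pairs of a long and a short deletion can form a constraint.

In this article we show that the worst-case gap lies between $\Omega(\alpha(\nu))$ and $O(\alpha(\nu)\log\alpha(\nu))$. Thus no constant bounds the gap, although it grows more slowly than every iterated logarithm and than $\log^*\nu$. The upper bound comes from a simple algorithm, which repeatedly solves the relaxation and samples from its solution.

Both results concern costs attached to deletions and to sites. They do not cover the arbitrary polymatroid clique costs also considered in [2]. The lower bound uses widely varying costs and extremely large instances. It concerns the relaxation and is not a hardness of approximation result.

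Several ingredients have precedents. The recursion in the lower bound is in the spirit of the construction of Hart and Sharir [12], and the idea of turning an on-line game into a geometric instance is developed by Krawczyk and Walczak [13]. The upper bound uses a hierarchy of inverse Ackermann scales, as in range queries [14] and interval chains [15]. It also uses the sampling argument of Clarkson and Shor [16], the charging idea of quasi-uniform sampling [8], [9], and the principle of paying for a sample with the decrease of the relaxation, used for instance in [17]. An inverse Ackermann lower bound in a different covering problem, $\varepsilon$-nets for lines, is due to Alon [18]. The proofs below are self-contained.

## 2 Notation and problem formulation

Number the SNPs $1,\dots,m$. As in [1], [2], a trio is a string over $\{1,0,X\}$. The three symbols denote a SNP that excludes a deletion, is consistent with one, or shows evidence of one. Each occurrence of $X$ gives a *site* $v=(l_v,x_v,r_v)$, where $x_v$ is its position and $[l_v,r_v]$ is the maximal interval around it that contains no 1. Any set of integer triples with $1\le l_v\le x_v\le r_v\le m$ arises in this way, by using one trio per triple. We denote the set of sites by $V$ and write $\nu=|V|$.

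A *deletion* is an interval $J=[a,b]$ of SNPs. It *explains* the site $v$ if
$$l_v\le a\le x_v\le b\le r_v .$$
Equivalently, the point $(a,b)$ lies in the rectangle $[l_v,x_v]\times[x_v,r_v]$, which has a corner on the diagonal.

**Problem.** The PLOHP with location-dependent costs. *Given a set $V$ of sites with error costs $g(v)\ge0$, and a set $\mathcal D$ of candidate deletions with costs $h(J)\ge0$, select deletions so as to minimize their total cost plus the error costs of the sites that remain unexplained.*

### 2.1 The LOH graph and its linear relaxation

In the *Loss of Heterozygosity (LOH) graph*, two sites $u,v$ are adjacent if $x_u,x_v\in[l_u,r_u]\cap[l_v,r_v]$. A set of sites is a clique exactly when some interval explains all of them. For a clique $C$, let $f(C)$ be the least cost of a candidate deletion that explains all of $C$. If $C=\{v\}$, we also allow the error cost $g(v)$ in this minimum. Let $\mathcal C$ be the set of non-empty cliques of finite cost. The formulation of [2] is the following.

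**Formulation 1.**
$$\min\sum_{C\in\mathcal C}f(C)\,y_C\qquad\text{s.t.}\quad\sum_{C\ni v}y_C=1\quad\forall\,v\in V,\qquad y_C\in\{0,1\}.$$

We shall work with its covering form.

**Formulation 2.**
$$\min\sum_{J\in\mathcal D}h(J)\,y_J+\sum_{v\in V}g(v)\,z_v\qquad\text{s.t.}\quad z_v+\sum_{J\text{ explains }v}y_J\ge1\quad\forall\,v\in V,\qquad y_J,z_v\in\{0,1\}.$$

The linear relaxations require only that the variables be non-negative.

**Proposition 1.** *The two formulations have the same optimal value, and so do their linear relaxations.*

*Proof:* Replacing each clique by the deletion or error that attains its cost turns a solution of Formulation 1 into a solution of Formulation 2. Conversely, replace each deletion by the set of sites it explains and each error by a singleton. If a site is now covered more than once, move the excess from cliques containing it to the same cliques with that site removed. This does not increase the cost, because $f$ is monotone. Both transformations preserve integrality. □

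We write $\mathrm{OPT}$ and $\mathrm{LP}$ for these two values. Let $\Gamma(\nu)$ be the supremum of $\mathrm{OPT}/\mathrm{LP}$ over the instances with at most $\nu$ sites and $\mathrm{LP}>0$.

### 2.2 The inverse Ackermann function

For integers $s,n\ge0$ set
$$A_0(n)=n+1,\qquad A_{s+1}(0)=A_s(1),\qquad A_{s+1}(n+1)=A_s(A_{s+1}(n)).$$
Let $\alpha(\nu)$ be the least $s\ge2$ with $A_s(s)\ge\nu$. We use the following standard facts, where a superscript denotes iteration:

- $A_s(n)>n$, and $A_s(n)$ is strictly increasing in both arguments;
- $A_{s+1}(n)=A_s^{(n+1)}(1)\ge A_s(n+1)$;
- $A_3(n)=2^{n+3}-3$, and $A_4(n)+3$ is a tower of $n+3$ twos.

We can now state the results.

**Theorem 1.** *For every integer $k\ge3$ there is an instance of the PLOHP with location-dependent costs, having at most $A_{2k+2}(2k+2)$ sites and at most as many SNPs, such that $\mathrm{LP}\le3$ and $\mathrm{OPT}>(k-1)/4$. Consequently, $\Gamma(\nu)\ge(\alpha(\nu)-6)/24$.*

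**Theorem 2.** *There is a randomized algorithm for the PLOHP with location-dependent costs that runs in polynomial expected time and returns a solution of expected cost $O(\alpha(\nu)\log\alpha(\nu))\cdot\mathrm{LP}$. If the positive deletion costs lie in at most $t\ge1$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, the factor is $O(\min\{\alpha(\nu),t\}\log\alpha(\nu))$.*

## 3 A lower bound on the integrality gap

In this section we prove Theorem 1. Fix $k\ge3$ and set $K=16k^2$.

We build $k$ rounds of weighted intervals, each round having total weight 1. An interval of round $i+1$ is placed around $K$ intervals of round $i$, and a coin toss for each of them decides whether its left endpoint is inside or just outside the new interval. This produces chains of nested intervals that grow by at most one member per round. We show that a solution must either pay for much of a round or let the chains it has missed grow longer. A fractional solution covers all long chains at constant cost.

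### 3.1 Configurations

A *configuration* is a finite set of intervals, each with a weight $w(p)>0$ and a *round* in $\{1,\dots,k\}$. An interval is *closed* if both its endpoints $a(p)<b(p)$ have been placed, and *open* if only $a(p)$ has been placed. The open intervals are partitioned into linearly ordered *rows*, and all intervals of a row have the same round.

Each interval $p$ also has a finite set $X(p)$ of points, called *probes*. They lie to the right of $a(p)$, and to the left of $b(p)$ if $p$ is closed. A probe may belong to several intervals. No two endpoints or probes coincide, and only their left-to-right order matters.

For $x\in X(p)$, let $B(p,x)$ be the set of closed intervals $q$ such that
$$a(p)<a(q)<x<b(q),\qquad\text{and also } b(q)<b(p)\text{ if $p$ is closed}.$$
Our configurations will satisfy the following invariant.

$(\star)$ *If $p$ is open and $x\in X(p)$, then no open interval in the row of $p$ or in an earlier row has its left endpoint strictly between $a(p)$ and $x$.*

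The initial configuration consists of one open interval, of round 1 and weight 1, with one probe.

### 3.2 The expansion step

Let $\Sigma$ be a configuration that has an open interval. Let $R$ be its first row and $i$ the round of $R$. Form $\overline\Sigma$ by closing the intervals of $R$, placing their right endpoints in any order to the right of all other points. If $i=k$, the next configuration is $\overline\Sigma$.

If $i<k$, we define blocks $T_0,\dots,T_K$. The block $T_0$ is a single marker, called a *slot*. The block $T_{j+1}$ is a copy of $\overline\Sigma$ into which we insert, for every $p\in R$, one copy of $T_j$ immediately to the left of $a(p)$ and another immediately to the right of $a(p)$.

A slot of $T_K$ is specified by a sequence
$$(p_1,\beta_1),\dots,(p_K,\beta_K),\qquad\beta_j\in\{\text{left},\text{right}\}.$$
Here $p_1$ is a member of $R$ in the outermost copy of $\overline\Sigma$. The interval $p_{j+1}$ is a member of $R$ in the outermost copy of the block inserted on side $\beta_j$ of $a(p_j)$.

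The next configuration $\Sigma'$ is obtained from $T_K$ as follows.

1) Each slot becomes the left endpoint of a new open interval $p$ of round $i+1$, followed immediately by a new probe $x_p$. We set $X(p)=\{x_p\}\cup X(p_1)\cup\dots\cup X(p_K)$.

2) Each new interval forms a row of its own. The new rows are ordered by left endpoint and precede all old rows. All copies of an old row form a single row, and the old rows keep their order.

3) Set $\pi(q)=w(q)/w(R)$ for $q\in R$, using the weights of $\Sigma$. In the copy of $\overline\Sigma$ reached through $(p_1,\beta_1),\dots,(p_{j-1},\beta_{j-1})$, all weights are multiplied by $\frac1K\prod_{e<j}\frac{\pi(p_e)}2$. The new interval at a slot receives the weight $w(R)\prod_{e\le K}\frac{\pi(p_e)}2$.

The multipliers of the copies sum to 1, and the new intervals have total weight $w(R)$. Hence, for each $j\le k$, the weight of round $j$ plus the weight of the open intervals of smaller rounds is always 1.

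**Proposition 2.** *An expansion step preserves $(\star)$, and it preserves the sets $B(q,x)$ within every copy of $\Sigma$. For a new interval $p$ we have $B(p,x_p)=\emptyset$ and, for $x\in X(p_j)$,*
$$B(p,x)=\begin{cases}B(p_j,x)\cup\{p_j\}&\text{if }\beta_j=\text{left},\\ B(p_j,x)&\text{if }\beta_j=\text{right}.\end{cases}$$

*Proof:* Closing $R$ changes no set $B(q,x)$. Indeed, if $q$ was open, then by $(\star)$ no member of $R$ starts between $a(q)$ and $x$. If $q$ was closed, then all members of $R$ end after $b(q)$. This settles the case $i=k$.

Let $i<k$. Each copy of $\overline\Sigma$, together with everything inserted into it, occupies a segment of the line. This segment contains no point of any copy that is not nested in it. Let $x$ be a probe of some copy. A closed interval of another copy can contain $x$ only if that other copy encloses the copy of $x$. Such an interval starts to the left of the whole segment of the copy of $x$. Therefore it belongs to no set $B(q,x)$ with $a(q)$ in that segment.

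So, for old and new intervals alike, only the closed intervals in the copy of $x$ matter. For old intervals this gives the claim. For a new interval $p$ and $x\in X(p_j)$, the only endpoint of that copy that can lie between $a(p)$ and the probes of $p_j$ without lying to the right of $a(p_j)$ is $a(p_j)$ itself. It lies to the right of $a(p)$ exactly when $\beta_j=\text{left}$, which gives the formula. Also $B(p,x_p)=\emptyset$, since nothing starts between $a(p)$ and $x_p$.

It remains to check $(\star)$. If $q$ is an old open interval and $x\in X(q)$, then no member of $R$ starts between $a(q)$ and $x$, so nothing is inserted there. If $p$ is new, every open interval that starts to the right of $a(p)$ lies in a later row. □

In particular, $|B(p,x)|\le\mathrm{round}(p)-1$, and every interval has a probe $x$ with $B(p,x)=\emptyset$.

### 3.3 The cost of a solution

Call an interval *active* if it is open or has round $k$. For a set $S$ of intervals, define
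$$\delta_S(p)=\max\{|B(p,x)|:\ x\in X(p),\ B(p,x)\cap S=\emptyset\},$$
and let $S^{\mathrm{cl}}$ be the set of closed members of $S$.

**Proposition 3.** *In every configuration produced by the process, every set $S$ of intervals satisfies*
$$\sum_{p\text{ active}}w(p)\Big(\delta_S(p)-\tfrac34\big(\mathrm{round}(p)-1\big)\Big)+w(S^{\mathrm{cl}})\ge0.\tag{1}$$

*Proof:* The inequality holds initially, and a step with $i=k$ can only increase its left-hand side. Consider a step with $i<k$ and a set $S$ in $\Sigma'$.

Apply (1) to the restriction of $S$ to each copy of $\Sigma$, and average these inequalities using the multipliers of the copies. The result differs from (1) for $\Sigma'$ in three ways: the copies of $R$ are no longer active, their members in $S$ are now closed, and the new intervals are active.

Choose a random new interval $p$ by drawing $(p_1,\beta_1),\dots,(p_K,\beta_K)$ in turn, with $p_j$ distributed according to $\pi$ and $\beta_j$ a fair coin. Put
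$$\xi_j=\delta_S(p_j)+\mathbf 1[p_j\notin S].$$
After dividing the three changes by $w(R)$, we see that it suffices to prove
$$\mathbb E\,\delta_S(p)\ \ge\ \frac1K\sum_{j=1}^K\mathbb E\,\xi_j-\frac14.\tag{2}$$

Set $\omega_j=1$ if $p_j\notin S$ and $\beta_j=\text{left}$, or if $p_j\in S$ and $\beta_j=\text{right}$. Set $\omega_j=0$ otherwise. Given $p_j$ and all earlier choices, $\omega_j$ is a fair coin. Hence the $\omega_j$ are independent, and $\mathbb E[\omega_j\xi_j]=\frac12\mathbb E\,\xi_j$.

By Proposition 2, $\omega_j=1$ implies $\delta_S(p)\ge\xi_j$. Since $0\le\delta_S(p)\le k$, we obtain
$$\frac K2\,\delta_S(p)\ \ge\ \sum_j\omega_j\xi_j-k\,\Big|\sum_j\omega_j-\frac K2\Big|.$$
The absolute value has expectation at most $\sqrt K/2$. Taking expectations gives (2), because $k/\sqrt K=1/4$. □

### 3.4 The size of the construction

**Proposition 4.** *The process ends, with all intervals closed, after producing $N\le A_{2k+2}(k+3)$ intervals.*

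*Proof:* A step applied to a configuration with at most $n$ intervals produces at most $(K+1)(2n)^K\le(4n)^K$ intervals.

We claim the following for $n\ge K$. Suppose that a configuration has at most $n$ intervals and that its first row has round $k-j$. Then this row and all rows descending from it are eventually closed, and at that moment there are at most $A_{2j+3}(n)$ intervals.

This is clear for $j=0$. Assume it for $j$, put $s=2j+3$, and let the first row have round $k-j-1$. One step yields at most $n'=(4n)^n$ intervals and at most $n'$ new rows. These rows are processed one after another, and copying does not increase their number. We have $2n'\le A_4(n)\le A_{s+2}(n-1)$, so the resulting size is at most
$$A_s^{(n')}(n')\le A_s^{(2n')}(1)\le A_{s+1}(2n')\le A_{s+1}(A_{s+2}(n-1))=A_{s+2}(n).$$
This proves the claim.

Thus $N\le A_{2k+1}(16k^2)$. Since $16k^2\le A_3(k+2)\le A_{2k+2}(k+2)$, the statement follows. □

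*Proof of Theorem 1:* The final configuration has $2N$ endpoints and $N$ probes. Number them from left to right and regard them as SNPs. Each interval $p$ becomes a candidate deletion of cost $w(p)$. Errors cost $k$. Any other interval may be left out of $\mathcal D$ or given cost $k$.

For every $p$ of round $k$ and every $x\in X(p)$ with $|B(p,x)|\ge(k-1)/2$, create the site
$$(a(p)+1,\ x,\ b(p)-1).$$
Among the constructed intervals, exactly those of $B(p,x)$ explain this site.

Setting $y_p=2/(k-1)$ for all constructed intervals is feasible. Each round has weight 1, so $\mathrm{LP}\le2k/(k-1)\le3$.

An integral solution of cost below $k$ is a set $S$ of constructed intervals that explains every site. Then $\delta_S(p)<(k-1)/2$ for all $p$ of round $k$. These are exactly the active intervals, and their total weight is 1. So (1) gives
$$w(S)>\tfrac34(k-1)-\tfrac12(k-1)=\tfrac14(k-1).$$

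There are at most $N^2$ sites and $3N$ SNPs. Both numbers are at most $A_{2k+1}(N)\le A_{2k+2}(k+4)\le A_{2k+2}(2k+2)$.

For the last assertion, the bound is trivial if $\alpha(\nu)\le8$. Otherwise take $k=\lfloor(\alpha(\nu)-3)/2\rfloor$. The instance then has fewer than $\nu$ sites, and its gap exceeds $(k-1)/12\ge(\alpha(\nu)-6)/24$. □

## 4 The structure of small ranges

We now turn to the upper bound. Its core is a purely combinatorial statement.

Let $\mathcal I$ be a finite family of weighted closed real intervals $u=[a(u),b(u)]$ with distinct endpoints. A *range at $x$*, where $x$ is not an endpoint, is a set of the form
$$\{u\in\mathcal I:\ l\le a(u)<x<b(u)\le r\}.$$
Given an integer $D\ge1$, a range is *small* if it has at most $D$ members. The *level* of $u$ is $\mathrm{lev}(u)=\lfloor\log_2w(u)\rfloor$. For a graph on $\mathcal I$, the *cost* of an edge $uv$ is $\min\{w(u),w(v)\}$.

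**Proposition 5.** *Suppose that $|\mathcal I|\le W$, that all weights lie in $[1,W]$, and that at most $t$ distinct levels occur. Let $d\ge1$ satisfy $A_d(d)\ge2+2\log_2W$. Then there is a graph $G$ on $\mathcal I$ of total cost $O(d^2D^2)\,w(\mathcal I)$ such that every independent set of $G$ contained in a small range has at most $2\min\{d,t\}+8$ members.*

The proof occupies the rest of this section.

### 4.1 Marks and cells

We call the endpoints *marks*. Set $Y_{-1}=\emptyset$. For $j\ge0$, let $Y_j$ consist of the endpoints of the intervals of level $j$, together with the 4th, 8th, 12th, … points of $Y_{j-1}$. Put $Z_j=\bigcup_{i\ge j}Y_i$. The *rank* of a mark is the largest $j$ such that the mark lies in $Z_j$. A *$j$-cell* is a connected component of $\mathbb R\setminus Z_j$.

Only finitely many $Y_j$ are non-empty, and
$$\sum_j2^j|Y_j|\le2w(\mathcal I)+\tfrac12\sum_j2^j|Y_j|.$$
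Therefore
$$\sum_j2^j|Y_j|\le4w(\mathcal I),\qquad\sum_j2^j|Z_j|\le8w(\mathcal I).\tag{3}$$

Let $\mathrm{top}(u)$ be the largest rank of a mark in $u$, and set $\eta(u)=\mathrm{top}(u)-\mathrm{lev}(u)$. We record three facts.

- Both endpoints of $u$ have rank at least $\mathrm{lev}(u)$.
- By (3), $0\le\eta(u)\le\log_2(4W^2)\le A_d(d)$.
- At most three marks in $u$ have rank $\mathrm{top}(u)$. Indeed, any four consecutive points of $Y_j$ include a point of $Y_{j+1}$.

### 4.2 The edges

The graph has three kinds of edges. Every rule below is also applied with left and right exchanged.

*Cut edges.* We give each interval $v$ a set of marks in $v$, called its *cuts*.

(C1) Every mark of rank $\mathrm{top}(v)$ in $v$ is a cut of $v$.

(C2) For $0\le s<d$, let $n$ be the least non-negative integer with $A_s(n)\ge\eta(v)$. The leftmost mark of $Z_{\mathrm{lev}(v)+n}$ in $v$ is a cut of $v$. Such a mark exists because $n\le\eta(v)$.

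(C3) Let $e$ be a mark of rank $j$ whose $(j+1)$-cell $X$ has a finite right end $z$. Among the intervals that contain $z$ and start in $X$ at or before $e$, take the $D$ with the smallest right endpoints (all of them, if there are fewer). Each of these receives $z$ as a cut.

For each cut $z$ of $v$, consider the intervals that contain $z$ and end before $b(v)$. Join $v$ to the $D$ of them whose left endpoints are nearest to $a(v)$ from the left, and to the $D$ nearest from the right. These edges have the following property.

$(\dagger)$ *If $u$ and $v$ lie in a small range at $x$, if $z>x$ is a cut of $v$ contained in $u$, and if $b(u)<b(v)$, then $uv$ is an edge.*

Indeed, every interval that contains $z$, ends before $b(v)$ and starts between $a(u)$ and $a(v)$ belongs to the same range.

Each cut of $v$ creates at most $4D$ edges, each of cost at most $w(v)$. Rules (C1) and (C2) therefore cost $O(dD)w(\mathcal I)$. An interval chosen in (C3) starts inside a $(j+1)$-cell, so its level is at most $j$. Thus a mark of rank $j$ accounts for a cost of $O(D^22^j)$, and (C3) costs $O(D^2)w(\mathcal I)$ by (3).

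*Bottom edges.* Order $\mathcal I$ by increasing $\mathrm{top}$, breaking ties in a fixed way. For every point $x$ that is not a mark, join all pairs among the first $D$ intervals that contain $x$.

Consider a subfamily $\mathcal I'$. Two of its members joined by this rule are also among the first $D$ members of $\mathcal I'$ that contain $x$. As $x$ moves to the right, at most one interval enters this set at each of the $2|\mathcal I'|$ endpoints. Hence $\mathcal I'$ spans at most $2D|\mathcal I'|$ bottom edges. Apply this to $\mathcal I'=\{u:w(u)\ge\theta\}$ and integrate over $\theta>0$. The bottom edges cost at most $2D\,w(\mathcal I)$.

*Ladder edges.* For $q\ge0$, let
$$L(q)=\{A_s(n):\ 0\le s\le d,\ 0\le n\le q+d+1\}.$$
Take a bounded $j$-cell $X$, an integer $0\le q\le j$, and $F\in L(q)$. Let $z$ be the first mark of $Z_{j+F}$ to the right of $X$, if there is one. Among the intervals that contain $X$ and end before $z$, take the $D$ with the largest left endpoints. Join two of them whenever the smaller of their levels is $j-q$.

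The edges created for $X$ cost at most
$$\sum_{q\ge0}(d+1)(q+d+2)\,D^2\,2^{j-q+1}=O(d^2D^22^j).$$
There are at most $|Z_j|$ bounded $j$-cells. By (3), the ladder edges cost $O(d^2D^2)w(\mathcal I)$. This establishes the cost bound in Proposition 5.

### 4.3 Independent sets

Fix a small range at $x$ with margins $l$ and $r$, and an independent set contained in it. Write $X_j$ for the $j$-cell containing $x$. For a member $u$ of the range, let $\lambda(u)$ and $\rho(u)$ be the largest ranks of marks in $[a(u),x]$ and in $[x,b(u)]$, respectively.

Let $U$ consist of the members of the independent set with $\lambda(u)\le\rho(u)$. By symmetry, it suffices to prove that $|U|\le\min\{d,t\}+4$. We may assume $U\ne\emptyset$. Note that $\mathrm{top}(u)=\rho(u)$ for $u\in U$.

*Step 1: the values of $\rho$ on $U$ are distinct.* Suppose that $\rho(u)=\rho(v)$ and $b(u)<b(v)$. The first mark of that rank to the right of $x$ lies in both intervals, and it is a cut of $v$ by (C1). Then $(\dagger)$ makes $uv$ an edge, a contradiction. Consequently, ordering $U$ by $\rho$ is the same as ordering it by right endpoint.

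*Step 2: all but two members have a common value of $\lambda$.* Let $\Lambda$ be the maximum of $\lambda$ over $U$. An interval attaining it contains $X_\Lambda$, so $X_\Lambda\subseteq[l,r]$.

Every interval of $\mathcal I$ that contains $x$ and has $\mathrm{top}<\Lambda$ lies in $X_\Lambda$, and hence in the range. There are at most $D$ such intervals, so they are pairwise joined by bottom edges. Thus at most one member of $U$ has $\rho<\Lambda$, and we discard it.

If any members remain, let $u_0$ be the one with the smallest $\rho$. Suppose that another remaining member $v$ has $j=\lambda(v)<\Lambda$. Then $v$ starts in $X_{j+1}$, at or before a mark $e<x$ of rank $j$. Both $u_0$ and $v$ contain the right end $z$ of $X_{j+1}$, because their values of $\rho$ are at least $\Lambda$.

Any interval that starts in $X_{j+1}$ at or before $e$, contains $z$, and ends no later than $v$ belongs to the range. Hence $z$ is a cut of $v$ by (C3). Now $(\dagger)$ makes $u_0v$ an edge, a contradiction.

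After discarding $u_0$ as well, we are left with intervals $u_1,\dots,u_n$ such that
$$\lambda(u_i)=\Lambda\le\rho(u_1)<\dots<\rho(u_n),\qquad n\ge|U|-2.$$

*Step 3: the remaining sequence is short.* Put
$$q_i=\Lambda-\mathrm{lev}(u_i)\ge0,\qquad F_i=\rho(u_i)-\Lambda\ge0,$$
so that $\eta(u_i)=q_i+F_i$. Let $s_i$ be the least $s\ge0$ with $\eta(u_i)\le A_s(q_i+d)$. Since $\eta(u_i)\le A_d(d)$, we have $s_i\le d$. We claim that
$$s_2>s_3>\dots>s_n.\tag{4}$$

Suppose instead that $2\le i<j$ and $s_i\le s_j$, and write $s=s_j$. We first find
$$F\in L(q_i)\quad\text{with}\quad F_i<F\le F_j.\tag{5}$$

If $s=0$, then $F_i\le A_0(q_i+d)=q_i+d+1$, and $F=A_0(F_i)=F_i+1$ satisfies (5).

If $s\ge1$, let $n'$ be the least non-negative integer with $A_{s-1}(n')\ge\eta(u_j)$. The minimality of $s_j$ gives $n'>q_j$, so $\mathrm{lev}(u_j)+n'>\Lambda$. The corresponding cut of $u_j$ in (C2) is therefore the first mark of $Z_{\mathrm{lev}(u_j)+n'}$ to the right of $x$. By $(\dagger)$, this mark does not lie in $u_i$. Hence $\mathrm{lev}(u_j)+n'>\rho(u_i)$, that is, $n'>q_j+F_i$. By the choice of $n'$ and strict monotonicity,
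$$A_{s-1}(F_i)+q_j\le A_{s-1}(F_i+q_j)<\eta(u_j)=F_j+q_j.$$
So $A_{s-1}(F_i)<F_j$.

Now let $n''$ be the least non-negative integer with $A_s(n'')>F_i$, and set $F=A_s(n'')$. Since $F_i\le\eta(u_i)\le A_s(q_i+d)$, we have $n''\le q_i+d+1$, and so $F\in L(q_i)$. If $n''\ge1$, then $F=A_{s-1}(A_s(n''-1))\le A_{s-1}(F_i)$. If $n''=0$, then $F=A_{s-1}(1)\le A_{s-1}(F_i)$, because $F_i>F_1\ge0$. In both cases (5) holds.

Let $z$ be the first mark of $Z_{\Lambda+F}$ to the right of $X_\Lambda$. By (5), $z$ lies in $u_j$, so $z\le r$. Also by (5), $u_1$ and $u_i$ both end before $z$, and both contain $X_\Lambda$. Every interval that contains $X_\Lambda$, ends before $z$ and starts at or after $l$ belongs to the range. Thus $u_1$ and $u_i$ are among the $D$ intervals with the largest left endpoints that contain $X_\Lambda$ and end before $z$.

The smaller of their levels is $\Lambda-q$, where $q=\max\{q_1,q_i\}$, and $F\in L(q_i)\subseteq L(q)$. So $u_1u_i$ is a ladder edge. This contradiction proves (4).

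By (4), $n-1\le d+1$. Moreover, $u_2,\dots,u_n$ have distinct levels: if $i<j$ and $q_i=q_j$, then $\eta(u_i)<\eta(u_j)$, and hence $s_i\le s_j$. Therefore $n-1\le t$ as well. We conclude that $|U|\le n+2\le\min\{d,t\}+4$, which completes the proof of Proposition 5. □

## 5 A rounding algorithm for the PLOHP

In this section we prove Theorem 2. We use $\nu$ only as an upper bound on the number of sites, so we may assume that it exceeds any fixed constant. If no bound $t$ is given, take $t=\alpha(\nu)$ below; the bound $2d+8$ of Proposition 5 holds for any number of levels. Set
$$d=\alpha(\nu),\qquad c=2\min\{d,t\}+9,\qquad D=40c.$$
Let $\Delta=O(d^4)$, with $\Delta\ge1$, be the factor multiplying $w(\mathcal I)$ in Proposition 5, and define
$$\kappa=256\,c\,\ln\!\big(16\,(2^{18}c\Delta)^4\big)=O(c\log d).$$

For a set of sites, the *residual program* is the linear relaxation of Formulation 2 on those sites, without the variables $z_v$.

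**Algorithm 1.**

1) Solve the linear relaxation of Formulation 2. Declare every site with $z_v\ge1/2$ to be an error and remove it.

2) While sites remain, repeat the following.

   a) Compute an optimal basic solution $y$ of the residual program, and let $\Phi$ be its value.

   b) Select every *cheap* deletion, meaning one with $y_J>0$ and $h(J)\le\Phi/\nu$.

   c) Select every other deletion independently with probability $\min\{1,\kappa y_J\}$.

   d) Remove the sites that are now explained.

The graph of Section 4 appears only in the analysis.

**Proposition 6.** *One iteration of step 2 has expected cost at most $(1+\kappa)\Phi$. The expected value of the residual program after the iteration is at most $\Phi/2$.*

*Proof:* A basic solution has at most $\nu$ positive coordinates, each at most 1. This gives the first assertion. If $\Phi=0$, all deletions in the support are cheap and no site remains, so assume $\Phi>0$.

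*Discretization.* Put $M=\nu^2$. Let $P$ contain $\lfloor2My_J\rfloor$ copies of each deletion $J$ that is not cheap, each copy having weight $h(J)$. Then
$$|P|\le2M\nu,\qquad w(P)\le2M\Phi,$$
and all weights lie in $(\Phi/\nu,\,2M\Phi]$.

Widen the copies by small amounts, less than $1/2$, so that all endpoints are distinct and non-integral, and widen the margins of the sites by $1/2$. This does not change which copies explain which sites. A site $v$ that no cheap deletion explains is explained by at least $2M-\nu\ge M$ copies. By raising its left margin, we obtain a range $R_v$ of exactly $M$ copies, all of which explain $v$.

After scaling the weights by a power of two, Proposition 5 applies to every $Q\subseteq P$ with $W=4\nu^3$. Indeed, $A_d(d)\ge\nu\ge2+2\log_2W$ for large $\nu$. Fix such a graph $G(Q)$ for each $Q$.

*Strong pairs.* Let $Q$ contain each copy independently with probability $\sigma=4c/M$. For distinct copies $u,u'$ set
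$$\psi(u,u')=\Pr[\,uu'\text{ is an edge of }G(Q)\mid u,u'\in Q\,].$$
Taking expectations in the cost bound of Proposition 5 gives
$$\sigma^2\sum_{\{u,u'\}}\psi(u,u')\min\{w(u),w(u')\}\le\sigma\Delta\,w(P).$$

Call a pair *strong* if $\psi\ge1/(32c)$. Direct each strong pair from its lighter member to its heavier member, breaking ties arbitrarily, and let $N(u)$ be the set of out-neighbors of $u$. Then
$$\sum_{u\in P}w(u)\,|N(u)|\le32c\cdot\frac{\Delta\,w(P)}{\sigma}=8\Delta M\,w(P).\tag{6}$$

Set $\theta=M/(64c)$. We claim that more than half of the members $u$ of each $R_v$ satisfy
$$|N(u)\cap R_v|\ge\theta.\tag{7}$$

Let $H\subseteq R_v$ have at least $M/2$ members, and put $Y=|R_v\cap Q|$. If $Y\le D$, then $H\cap Q$ contains no independent set of size $c$ in $G(Q)$, so it spans at least $|H\cap Q|-c$ edges. In all cases, then, it spans at least
$$|H\cap Q|-c-Y\cdot\mathbf 1[Y>D]$$
edges. We have $\mathbb E|H\cap Q|\ge2c$ and
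$$\mathbb E\big[Y\cdot\mathbf 1[Y>D]\big]\le\mathbb E[Y^2]/D\le20c^2/D=c/2.$$
Hence the values of $\psi$ on the pairs of $H$ sum to at least $c/(2\sigma^2)=M^2/(32c)$. The pairs that are not strong contribute less than $M^2/(64c)$. So $H$ contains more than $M^2/(64c)=M\theta$ strong pairs, and some $u\in H$ satisfies (7). The claim follows.

*Bad copies.* Color each copy red independently with probability $\kappa/(2M)$. A deletion $J$ has a red copy with probability at most $\min\{1,\kappa y_J\}$. We may therefore couple the coloring with step 2c so that every deletion with a red copy is selected.

Regard a copy $u$ as the point $(a(u),b(u))$, so that each range is the set of copies in an axis-parallel rectangle. Call $u$ *crowded* if $|N(u)|>128\Delta M$. By (6), the crowded copies have total weight at most $w(P)/16$. Call $u$ *unlucky* if it is not crowded and some axis-parallel rectangle contains at least $\theta$ points of $N(u)$, none of them red.

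To bound the probability that $u$ is unlucky, split $N(u)$ into consecutive vertical slabs of $\lfloor\theta/8\rfloor$ points each, with a possibly smaller last slab. Do the same with horizontal slabs. For large $\nu$ there are at most $2^{18}c\Delta$ slabs in each direction.

A rectangle with at least $\theta$ points of $N(u)$ cuts through at most four slabs. It therefore contains all points of some box formed by whole slabs, and this box has at least $\theta/2$ points. There are at most $(2^{18}c\Delta)^4$ such boxes. Each has no red point with probability at most
$$\exp\Big(-\frac{\kappa}{2M}\cdot\frac\theta2\Big)=\exp\Big(-\frac{\kappa}{256c}\Big).$$
By the choice of $\kappa$, the copy $u$ is unlucky with probability at most $1/16$.

Call a copy *bad* if it is crowded or unlucky. The expected total weight of the bad copies is at most $w(P)/8\le M\Phi/4$.

*The next residual program.* If a site $v$ remains after the iteration, then $R_v$ has no red copy. Every $u\in R_v$ that satisfies (7) is then bad, so $R_v$ contains more than $M/2$ bad copies. Assign to each deletion the value $2/M$ times its number of bad copies. This solution is feasible for the next residual program, and its expected cost is at most $\Phi/2$. □

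*Proof of Theorem 2:* The errors declared in step 1 cost at most $2\,\mathrm{LP}$. Doubling the variables $y_J$ shows that the first residual program has value at most $2\,\mathrm{LP}$. By Proposition 6, the expected total cost is at most
$$2\,\mathrm{LP}+(1+\kappa)\sum_{i\ge0}2^{-i}\cdot2\,\mathrm{LP}=O(\kappa)\,\mathrm{LP},$$
and $\kappa=O(\min\{\alpha(\nu),t\}\log\alpha(\nu))$.

Each iteration explains each remaining site with probability at least $1-e^{-1}$. The expected number of iterations is therefore $O(\log\nu)$, and each takes polynomial time. □

## 6 Conclusion

In this article we showed that, when deletions and errors have location-dependent costs, the worst-case integrality gap of the clique partition formulation of the PLOHP satisfies
$$\Omega(\alpha(\nu))\le\Gamma(\nu)\le O(\alpha(\nu)\log\alpha(\nu)).$$
The constant bound known for uniform costs therefore does not survive the introduction of prior knowledge about the locations of deletions. The loss, however, is only of inverse Ackermann order, and it can be attained by repeated randomized rounding. The bounds are asymptotic, and we have not tried to optimize their constants.

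Three questions remain open. The first is to remove the factor $\log\alpha(\nu)$ between the two bounds. The second is whether the gap is unbounded when the candidate deletions form a prescribed catalogue and all have the same cost; here Theorem 2 gives $O(\log\alpha(\nu))$, and our lower bound does not apply. The third is whether a method stronger than this relaxation can achieve a constant approximation factor for arbitrary location-dependent costs.

## References

[1] B. V. Halldórsson, D. Aguiar, R. Tarpine, and S. Istrail, "The Clark phase-able sample size problem: Long-range phasing and loss of heterozygosity in GWAS," *Journal of Computational Biology*, vol. 18, no. 3, pp. 323–333, 2011.

[2] D. Catanzaro, M. Labbé, and B. V. Halldórsson, "An integer programming formulation of the parsimonious loss of heterozygosity problem," *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, vol. 10, no. 6, pp. 1391–1402, 2013.

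[3] L. Porretta, D. Catanzaro, B. V. Halldórsson, and B. Fortz, "A Branch&Price algorithm for the minimum cost clique cover problem in max-point tolerance graphs," *4OR*, vol. 17, pp. 75–96, 2019.

[4] D. Catanzaro, S. Chaplick, S. Felsner, B. V. Halldórsson, M. M. Halldórsson, T. Hixon, and J. Stacho, "Max point-tolerance graphs," *Discrete Applied Mathematics*, vol. 216, pp. 84–97, 2017.

[5] J. R. Correa, L. Feuilloley, P. Pérez-Lantero, and J. A. Soto, "Independent and hitting sets of rectangles intersecting a diagonal line: Algorithms and complexity," *Discrete & Computational Geometry*, vol. 53, pp. 344–365, 2015.

[6] B. Aronov, E. Ezra, and M. Sharir, "Small-size ε-nets for axis-parallel rectangles and boxes," *SIAM Journal on Computing*, vol. 39, no. 7, pp. 3248–3282, 2010.

[7] J. Pach and G. Tardos, "Tight lower bounds for the size of epsilon-nets," *Journal of the American Mathematical Society*, vol. 26, pp. 645–658, 2013.

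[8] K. Varadarajan, "Weighted geometric set cover via quasi-uniform sampling," in *Proceedings of STOC*, 2010, pp. 641–648.

[9] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe, "Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling," in *Proceedings of SODA*, 2012, pp. 1576–1585.

[10] "Constant-factor approximation algorithms for piercing axis-parallel rectangles," preprint, arXiv:2612.31996, 2026.

[11] D. Chakrabarty, E. Grant, and J. Könemann, "On column-restricted and priority covering integer programs," in *Proceedings of IPCO*, 2010, pp. 355–368.

[12] S. Hart and M. Sharir, "Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes," *Combinatorica*, vol. 6, pp. 151–177, 1986.

[13] T. Krawczyk and B. Walczak, "On-line approach to off-line coloring problems on graphs with geometric representations," *Combinatorica*, vol. 37, pp. 1139–1179, 2017.

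[14] A. C. Yao, "Space-time tradeoff for answering range queries," in *Proceedings of STOC*, 1982, pp. 128–136.

[15] N. Alon, H. Kaplan, G. Nivasch, M. Sharir, and S. Smorodinsky, "Weak ε-nets and interval chains," *Journal of the ACM*, vol. 55, no. 6, article 28, 2008.

[16] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete & Computational Geometry*, vol. 4, pp. 387–421, 1989.

[17] T. Bosman and N. Olver, "Improved approximation algorithms for inventory problems," in *Proceedings of IPCO*, 2020; arXiv:1912.00101.

[18] N. Alon, "A non-linear lower bound for planar epsilon-nets," *Discrete & Computational Geometry*, vol. 47, pp. 235–244, 2012.
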